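\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\dT}{\delta_{\mathrm T}}
\newcommand{\one}{\mathbf 1}

\title{Fixed Points Without Uniqueness: A Counterexample and a Corrected
Well-Posedness Theorem for Implicit Neural Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SheafDEQ is an implicit graph neural network that iterates signed,
state-dependent sheaf propagation through the activation $\tanh+\beta$. Its
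main theorem asserts that, for Lipschitz propagation and $\beta\ge1.2$, the
iteration converges linearly to a unique equilibrium. Does this theorem have a
simpler proof? We show that it has no proof at full strength, because it is
false. For every $\beta>1$, a model on a single edge with linear propagation
has three equilibria, and negating one weight matrix produces an orbit of
period two. The example also refutes the fixed-point theorem for
subhomogeneous maps on which the original proof rests. We then recover all of
the claimed conclusions, by a short elementary argument, under either of two
additional hypotheses. The first bounds the sign cancellation in the
propagation by $\beta-\artanh(1/\beta)$, a constant that cannot be increased.
The second allows weights of any sign and size, but requires a nondegeneracy
condition and a shift that depends on the model. Either hypothesis also gives
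convergence under bounded staleness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An implicit graph neural network (GNN) represents a graph by a solution of
\[
H^\star=\cT(H^\star),
\]
usually computed through the iteration $H^{(k+1)}=\cT(H^{(k)})$
\citep{scarselli,gu}. The output is independent of initialization only when
every trajectory approaches the same solution.

\citet{bgf} claim this property for SheafDEQ, whose update is
$\cT(H)=\tanh(\cP(H))+\beta\one+B$. Here $\cP$ is an adaptive sheaf
convolution and $B\ge0$ is an input injection. Their Theorem~3.2 assumes only
that $\cP$ is Lipschitz, with any constant, and that $\beta\ge1.2$. Its proof
checks that $\cT$ is subhomogeneous and then invokes Theorem~3.7 of \citet{st}.

Both theorems fail for signed weights. Consider two channels, with
\[
W=\frac{\log3}{2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\qquad f(h)=\tanh(hW)+\beta\one .
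\]
The shift lies in the kernel of $W$, so $f$ acts on the points
$(\beta+x,\beta-x)$ by $x\mapsto\tanh(x\log3)$. This map fixes $0$,
$\frac12$ and $-\frac12$, whatever the value of $\beta$.

A simpler proof of the original statement is therefore impossible. We give
instead a disproof, and a simple proof of a corrected statement with the same
conclusions and an additional hypothesis. Our contributions are:
\begin{itemize}
\item We realize the example above within SheafDEQ. Under the original
hypotheses an equilibrium exists, but uniqueness and convergence can both
fail.
\item We prove uniqueness and global linear convergence when cancellation is
small, or when the shift is large enough to saturate the activation. The proof
consists of an integration along a path, a scalar estimate, and Banach's
theorem. It needs no generalized Jacobians or composition rules.
\item We show that the cancellation bound is sharp for the stated conclusions,
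and extend convergence to delayed updates.
\end{itemize}
Section~\ref{sec:background} gives the background, and
Section~\ref{sec:results} states the results. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Background and Related Work}
\label{sec:background}

\paragraph{The Thompson metric.}
Inequalities and scalar functions act entrywise, $\one$ is an all-ones array,
and $\|H\|_\infty$ is the largest absolute entry of $H$. The Thompson distance
between positive arrays is $\dT(H,H')=\|\log H-\log H'\|_\infty$.

\paragraph{Subhomogeneous deep equilibrium models.}
In the terminology of \citet{st}, a smooth positive map $f$ on the positive
cone is $\mu$-\emph{subhomogeneous} if $|Df(z)z|\le\mu f(z)$, and
\emph{strongly} $\mu$-subhomogeneous if $|Df(z)|\,z\le\mu f(z)$. Their
Theorem~3.6 asserts that a Lipschitz map with the first property is
$\mu$-Lipschitz for $\dT$. Their Theorem~3.7 deduces a unique, globally
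attracting fixed point when $\mu<1$. However, the Jacobian of
$\log\circ f\circ\exp$ has entries $J_{ij}=z_j\partial_jf_i(z)/f_i(z)$.
Subhomogeneity bounds $|\sum_jJ_{ij}|$, whereas contraction requires a bound
on $\sum_j|J_{ij}|$. These differ whenever a row has entries of both signs.

\paragraph{Sheaf convolution.}
Let $G$ be a connected graph with $n\ge2$ nodes and degree matrix $D_G$. A
sheaf $\cF$ specifies a $d\times d$ restriction map $\cF_{v\triangleleft e}$
for each endpoint $v$ of each edge $e$ \citep{hg,bodnar}. We write a state as
$H\in\mathbb R^{nd\times q}$, with one $d\times q$ block $H_v$ per node. For
an oriented edge $e=(u,v)$, the coboundary is
$(\delta_\cF H)_e=\cF_{v\triangleleft e}H_v-\cF_{u\triangleleft e}H_u$. The
normalized Laplacian and the propagation matrix are
\[
\Delta_\cF=(D_G^{-1/2}\otimes I_d)\,\delta_\cF^\top\delta_\cF\,
(D_G^{-1/2}\otimes I_d),
\qquad \cP_\cF=I_{nd}-\Delta_\cF .
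\]
We count each edge once, as in \citet[Appendix~B.3]{bgf}.
Proposition~\ref{prop:counter} and Theorem~\ref{thm:main} hold with the same
proofs if the two orientations are instead summed or averaged.

\paragraph{Relation to prior work.}
Implicit networks are known to be well posed under norm, spectral, or
matrix-measure bounds on the weights \citep{gu,elghaoui,jafarpour}, and under
nonnegative weights with suitable activations \citep{piotrowski,gabor}. The
first step of our proof, which bounds a Thompson Lipschitz constant by
integrating along a geodesic, is classical \citep{nussbaum}. For
order-preserving maps the radial derivative $Df(z)z$ does control this
constant; see also \citet{gq}. The bound that we verify is a form of strong
subhomogeneity. That notion, the shifted $\tanh$, and the case $\gamma=0$ of
our scalar inequality~\eqref{eq:scalar} are due to \citet{st}. The multiple
solutions of $x=\tanh(ax)$ for $a>1$ are familiar from the Curie--Weiss model,
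and the argument for delayed updates is the standard one \citep{bt}. What we
add is the refutation, the two sufficient conditions, and the sharp constant.
We know of no earlier correction of either theorem.

\section{SheafDEQ: multiple and unique equilibria}
\label{sec:results}

Section~\ref{sec:model} recalls the model and the claim, and
Section~\ref{sec:counter} refutes the claim. Section~\ref{sec:wp} gives the
corrected theorem, and Section~\ref{sec:async} treats delays.

\subsection{Adaptive sheaf equilibrium}
\label{sec:model}

\paragraph{Equilibrium update.}
Given a positive state $H$, SheafDEQ divides each row by its $p$-norm. Two
multilayer perceptrons, the \emph{generators}, read the normalized endpoint
blocks and any features of an edge. Their outputs, assumed nonzero and scaled
to unit Frobenius norm, are the restriction maps of a sheaf $\cF(H)$. For
weights $W_1\in\mathbb R^{d\times d}$ and $W_2\in\mathbb R^{q\times q}$, an
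injection $B=B_\theta(X)\ge0$ of the node features $X$, and a shift $\beta>1$,
set
\[
\cP(H)=\cP_{\cF(H)}(I_n\otimes W_1)HW_2,
\qquad
\cT(H)=\tanh(\cP(H))+\beta\one+B .
\]
Row normalization removes positive scalars, so $\cP(sH)=s\cP(H)$ for $s>0$.
Since $|\tanh|<1$, the update sends every positive state into the box
\[
\cK=\{H:(\beta-1)\one\le H\le(\beta+1)\one+B\}.
\]

\paragraph{The claimed guarantee.}
We say that the model has property (WP) if $\cT$ has a unique fixed point
$H^\star\in\cK$ and there is $\mu\in(0,1)$ such that, for every positive
$H^{(0)}$ and all $k\ge1$,
\begin{equation}
\dT(H^{(k)},H^\star)\le\mu^{k-1}\dT(H^{(1)},H^\star),
\qquad
\|H^{(k)}-H^\star\|_\infty\le C\mu^{k-1},
\label{eq:wp}
\end{equation}
where $C>0$ depends only on $H^{(1)}$ and $H^\star$. Theorem~3.2 of
\citet{bgf} asserts (WP) whenever $\cP$ is Lipschitz on the positive cone,
$B\ge0$, and $\beta\ge1.2$.

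\paragraph{Regularity.}
Our counterexamples have linear $\cP$, so they satisfy the global Lipschitz
hypothesis. Our positive results need only local Lipschitz continuity. This is
automatic for nonvanishing ReLU generators, because $\cP$ is then a
composition of locally Lipschitz maps. The distinction matters:
Appendix~\ref{app:rigid} shows that, for invertible $W_1$ and nonzero $W_2$,
the global hypothesis forces propagation between distinct nodes to be
independent of the state.

\subsection{Failure of uniqueness and convergence}
\label{sec:counter}

\begin{proposition}[Counterexample for every shift]
\label{prop:counter}
Let $G$ be regular, for example a single edge, and let $d\ge1$, $q\ge2$ and
$\beta>1$. Let both generators have the constant output $I_d$, and take
\[
B=0,\qquad W_1=I_d,\qquad W_2=\tfrac a2\,\xi^\top\xi,
\qquad \xi=(1,-1,0,\dots,0)\in\mathbb R^{1\times q}.
\]
Then $\cP$ is linear, hence Lipschitz. If $a=\log3$, then $\cT$ has at least
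three fixed points in $\cK$. If $a=-\log3$, then $\cT$ has an orbit of period
two in $\cK$.
\end{proposition}

This disproves Theorem~3.2 of \citet{bgf}. It also disproves their
Corollary~3.3 on bounded staleness, which includes synchronous iteration as a
special case. The proof is in Appendix~\ref{app:counter}. There we also extend
the example to every graph when $d\ge2$, show that nonuniqueness survives
small changes of the parameters, and deduce that Theorems~3.6 and~3.7 of
\citet{st} are false as stated.

\subsection{Well-posedness}
\label{sec:wp}

\paragraph{Cancellation.}
Index the entries of a state by a single letter $i$. For locally Lipschitz
$\cP$, define the \emph{slopes} and the \emph{cancellation} by
\[
S_i(H)=\limsup_{H'\to H}\frac{|\cP_i(H')-\cP_i(H)|}{\dT(H',H)},
\qquad
\gamma=\sup_{H\in\cK}\max_i\bigl(S_i(H)-|\cP_i(H)|\bigr).
\]
Compactness of $\cK$ gives $\gamma<\infty$, and taking $H'=sH$ gives
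$\gamma\ge0$. At a point of differentiability, Euler's identity explains the
name:
\[
S_i(H)-|\cP_i(H)|
=\sum_j|H_j\partial_j\cP_i(H)|-\Bigl|\sum_jH_j\partial_j\cP_i(H)\Bigr|.
\]

\begin{theorem}[Corrected well-posedness of SheafDEQ]
\label{thm:main}
Let $\cP$ be locally Lipschitz on the positive cone, $B\ge0$, and $\beta>1$.
Then $\cT$ has a fixed point in $\cK$. Moreover, $\cT$ is a contraction of
$(\cK,\dT)$ and \textup{(WP)} holds under either of the following conditions.
\begin{enumerate}
\item[\textup{(i)}] \emph{Small cancellation:}
$\gamma<\Gamma(\beta):=\beta-\artanh(1/\beta)$.
\item[\textup{(ii)}] \emph{Large shift:} $m:=\min_i|\cP_i(\one)|>0$ and
\[
\beta>\max\Bigl\{2R,\ \frac{LR+\frac12\log(12L)}{m}\Bigr\},
\]
where $R=1+\|B\|_\infty$ and $L>0$ is a Lipschitz constant of $\cP$ for
$\|\cdot\|_\infty$ on $Q=\{H:\frac12\one\le H\le\frac32\one\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The numbers $m$, $L$ and $R$ do not
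depend on $\beta$. Thus any model whose propagation $\cP(\one)$ has no zero
entry satisfies (WP) for all large shifts, regardless of the signs and sizes
of its weights. The condition $m>0$ cannot be omitted, since the weights in
Proposition~\ref{prop:counter} fail for every shift.

\paragraph{When the original threshold is valid.}
Suppose that each $\cP_i$ is either order-preserving or order-reversing. With
$\delta=\dT(H,H')$, the inequalities $e^{-\delta}H\le H'\le e^\delta H$ place
$\cP_i(H')$ between $e^{-\delta}\cP_i(H)$ and $e^\delta\cP_i(H)$. Hence
$\gamma=0$. The function $\Gamma$ is increasing and
$\Gamma(1.2)=1.2-\frac12\log11>0$, so these models satisfy (WP) for every
$\beta\ge1.2$, with no bound on the weights.

\paragraph{Signed propagation.}
For a fixed sheaf, $\cP$ acts on vectorized states as a matrix $M$, with
entrywise positive and negative parts $M^+$ and $M^-$. Then
$S_i(H)=(M^+H)_i+(M^-H)_i$, so
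\begin{equation}
\gamma=2\max_i\min\{(M^+U)_i,(M^-U)_i\},\qquad U=(\beta+1)\one+B .
\label{eq:linear}
\end{equation}
For any sheaf, adaptive or not, multiplying $W_2$ by $t>0$ multiplies $\gamma$
by $t$. When $\beta\ge1.2$, condition~(i) can therefore always be met by
rescaling $W_2$.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $\beta\ge1.2$ and $\gamma_0>\Gamma(\beta)$. There is a SheafDEQ model with
linear $\cP$, $B=0$ and $\gamma=\gamma_0$ for which \textup{(WP)} fails. If
$\gamma_0>\frac{\beta}{\beta-1}\Gamma(\beta)$, it can be chosen to have more
than one fixed point.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The first assertion concerns the
Thompson estimate in~\eqref{eq:wp}. The best constant for uniqueness alone is
determined only within the factor $\beta/(\beta-1)$.
Table~\ref{tab:thresholds} lists both bounds.

\begin{table}[h]
\centering
\begin{tabular}{@{}lcccc@{}}
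\toprule
Shift $\beta$ & 1.2 & 1.3 & 1.4 & 1.6\\
\midrule
(WP) is guaranteed for $\gamma$ below & 0.00105 & 0.282 & 0.504 & 0.867\\
Uniqueness can fail for $\gamma$ above & 0.00631 & 1.220 & 1.764 & 2.312\\
\bottomrule
\end{tabular}
\caption{Rounded cancellation thresholds at the shifts used by \citet{bgf}.}
\label{tab:thresholds}
\end{table}

\subsection{Robustness to bounded staleness}
\label{sec:async}

In a partially asynchronous execution, each node updates at least once in any
$s_{\mathrm{upd}}$ consecutive time slots. An updating node evaluates its
block of $\cT$ on a view whose blocks are at most $\tau_{\max}$ slots old. The
other nodes keep their states.

\begin{corollary}[Convergence with delays]
\label{cor:async}
Under the hypotheses of Theorem~\ref{thm:main}, with either \textup{(i)} or
\textup{(ii)}, every partially asynchronous execution from a positive state
converges to $H^\star$.
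\end{corollary}

The proof is in Appendix~\ref{app:async}.

\section{Conclusion}

Scale invariance controls the SheafDEQ update along rays, but signed
propagation can amplify perturbations in other directions. Consequently, no
fixed shift makes every model well posed. The claimed guarantees do hold under
small cancellation or saturation. Our results do not contradict the
experiments of \citet{bgf}, or their class-separation proposition, which has
its own uniqueness proof. We have not determined whether their trained models
satisfy either of our conditions.

\appendix
\section{Additional theory and proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
A perceptron with zero output weights and output bias $I_d$ realizes the
generators. Every restriction map is then $d^{-1/2}I_d$, so the sheaf is fixed
and $\cP$ is linear.

Suppose that every row of $H$ equals $h$. Then $\delta_\cF H=0$. Since $D_G$
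is a multiple of the identity, $\Delta_\cF H=0$ and $\cP(H)=HW_2$. Every row
of $\cT(H)$ therefore equals
\begin{equation}
f(h)=\tanh(hW_2)+\beta\one .
\label{eq:reduced}
\end{equation}
For $h=\beta\one+x\xi$ with $|x|\le1$, the state lies in $\cK$ and
$hW_2=ax\xi$. As $\tanh$ is odd,
\[
f(\beta\one+x\xi)=\beta\one+\tanh(ax)\,\xi .
\]
Finally, $\tanh(\frac12\log3)=\frac{3-1}{3+1}=\frac12$. For $a=\log3$, the
values $x=0,\frac12,-\frac12$ are fixed. For $a=-\log3$, the values $\frac12$
and $-\frac12$ are exchanged.
\end{proof}

\paragraph{Arbitrary graphs.}
If $d\ge2$, regularity of $G$ is unnecessary. Let both generators output
$E=\operatorname{diag}(1,0,\dots,0)$, and take $W_1=I_d-E$. Each block of
$\Delta_\cF$ is a multiple of $E$, so $\Delta_\cF(I_n\otimes W_1)=0$ and
$\cP(H)=(I_n\otimes W_1)HW_2$. Give each node the first row $\beta\one$ and
the remaining rows $\beta\one+x\xi$. The update again acts by
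$x\mapsto\tanh(ax)$.

\paragraph{Perturbations.}
Return to Proposition~\ref{prop:counter} with $a=\log3$. The normalized graph
Laplacian has spectrum in $[0,2]$, so $\|\cP_\cF\|_2\le1$. Also
$\|W_2\|_2=\log3$. Only the first two columns of $\cP(H)$ can be nonzero, and
at $x=\pm\frac12$ the derivative of the activation in these columns is
$\frac34$. At these two fixed points, $D\cT$ thus has Euclidean operator norm
at most $\frac34\log3<1$. Hence $\cT$ maps two small disjoint closed balls
around them into their respective interiors. This persists under small changes
of $W_1$, $W_2$, $B$ and the generator parameters, and Brouwer's theorem gives
a fixed point in each ball. If the generators are unchanged, $\cP$ stays
linear. In particular, there are counterexamples with $B>0$ and invertible
$W_2$.

\paragraph{Where the original proof fails.}
The map $f$ in~\eqref{eq:reduced} is smooth, positive and Lipschitz on
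$\mathbb R^q$. Its derivative at $h$ in the direction $h$ has entries
$t_j\sech^2t_j$, where $t=hW_2$. For $\beta\ge1.2$,
inequality~\eqref{eq:scalar} below with $\gamma=0$ shows that $f$ is
$\mu$-subhomogeneous for some $\mu<1$. Yet for $a=\log3$ it has three positive
fixed points. This contradicts Theorems~3.6 and~3.7 of \citet{st}. The proof
of \citet{bgf} therefore fails at its last step, where Theorem~3.7 is applied.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The update is a continuous self-map of the compact convex set $\cK$, so
Brouwer's theorem gives a fixed point. For the remaining claims, put
\[
\rho=\sup_{H\in\cK}\max_i\frac{S_i(H)\sech^2\cP_i(H)}{\cT_i(H)} .
\]

\emph{Step 1: it suffices that $\rho<1$.}
Let $H,H'\in\cK$ and $\delta=\dT(H,H')$. The entrywise path
$Z(t)=H^{1-t}(H')^t$, $0\le t\le1$, stays in $\cK$ and satisfies
$\dT(Z(t),Z(t'))=|t-t'|\delta$. The function $p(t)=\cP_i(Z(t))$ is Lipschitz,
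and the definition of $S_i$ gives $|p'(t)|\le S_i(Z(t))\,\delta$ wherever the
derivative exists. Therefore
\[
|\log\cT_i(H')-\log\cT_i(H)|
\le\int_0^1\frac{|p'(t)|\sech^2p(t)}{\cT_i(Z(t))}\,dt\le\rho\,\delta .
\]
If $\rho<1$, choose $\mu\in(0,1)$ with $\mu\ge\rho$. Then $\cT$ is a
$\mu$-contraction of $(\cK,\dT)$, which is complete because $\log\cK$ is a
closed box. As $H^{(1)}\in\cK$, Banach's theorem gives uniqueness and the
first estimate in~\eqref{eq:wp}. With $\delta_1=\dT(H^{(1)},H^\star)$,
convexity of the exponential gives the second:
\[
\|H^{(k)}-H^\star\|_\infty
\le\|H^\star\|_\infty\bigl(e^{\mu^{k-1}\delta_1}-1\bigr)
\le\|H^\star\|_\infty e^{\delta_1}\mu^{k-1}.
\]

\emph{Step 2: condition \textup{(i)} gives $\rho<1$.}
For $s\ge0$, let $g(s)=(\beta-\tanh s)\cosh^2s>0$. Then
\[
\frac{d}{ds}\bigl(g(s)-s\bigr)=2\cosh^2s\,(\beta\tanh s-1).
\]
So $g(s)-s$ is smallest at $s_0=\artanh(1/\beta)$, where
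$g(s_0)=(\beta-\beta^{-1})/(1-\beta^{-2})=\beta$. Thus
$g(s)\ge s+\Gamma(\beta)>s+\gamma$. The ratio $(s+\gamma)/g(s)$ is continuous
and tends to zero at infinity, so
\begin{equation}
\sup_{s\ge0}\frac{(s+\gamma)\sech^2s}{\beta-\tanh s}<1 .
\label{eq:scalar}
\end{equation}
For $H\in\cK$ and $s=|\cP_i(H)|$, we have $S_i(H)\le s+\gamma$ and
$\cT_i(H)\ge\beta-\tanh s$. Hence $\rho$ is at most the supremum
in~\eqref{eq:scalar}.

\emph{Step 3: condition \textup{(ii)} gives $\rho<1$.}
Every $H\in\cK$ satisfies $\|H-\beta\one\|_\infty\le R<\beta/2$, so it lies in
the interior of $\beta Q$. By homogeneity, $\cP$ is $L$-Lipschitz on $\beta Q$
and $\cP(\beta\one)=\beta\cP(\one)$. It follows that
\[
|\cP_i(H)|\ge\beta m-LR,\qquad
S_i(H)\le L\|H\|_\infty\le\tfrac32L\beta,\qquad
\cT_i(H)\ge\beta-1\ge\tfrac12\beta .
\]
Since $\sech^2t\le4e^{-2|t|}$, we obtain
$\rho\le12L\,e^{-2(\beta m-LR)}<1$.
\end{proof}

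\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Take a single edge, $d=1$, $q=2$, $W_1=1$, $B=0$, and generators with constant
output $1$. Then $\cP_\cF$ exchanges the two nodes. States with equal rows
$(x,y)$ evolve by the map $f$ in~\eqref{eq:reduced}. Set
\[
s_0=\artanh(1/\beta),\qquad x_0=\beta-1/\beta,\qquad
a=\frac{\gamma_0}{2(\beta+1)},
\]
so that $\beta+\tanh(-s_0)=x_0$ and $\sech^2s_0=x_0/\beta$. In both
constructions below $b>a$, and~\eqref{eq:linear} gives
$\gamma=2a(\beta+1)=\gamma_0$.

\emph{Failure of \textup{(WP)}.}
Choose $y_0\in(\beta,\beta+1)$ with $2ay_0>\Gamma(\beta)$. Define $W_2$ by
\[
(x,y)W_2=(ay-bx,\;wy),\qquad
b=\frac{s_0+ay_0}{x_0},\qquad
w=\frac{\artanh(y_0-\beta)}{y_0}>0 .
\]
Then $(x_0,y_0)$ is a fixed point, so under (WP) it would be the common row of
$H^\star$. The Jacobian of $f$ there is triangular with nonzero diagonal. By
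the inverse function theorem, for small $\varepsilon>0$ the point
$z=(x_0e^{-\varepsilon},y_0e^{\varepsilon})$ has a positive preimage. It is
therefore the common row of some first iterate $H^{(1)}$, with
$\dT(H^{(1)},H^\star)=\varepsilon$. Differentiation gives
\[
\log\frac{f_1(z)}{x_0}
=\frac{\sech^2s_0}{x_0}\,(ay_0+bx_0)\,\varepsilon+o(\varepsilon)
=\frac{s_0+2ay_0}{\beta}\,\varepsilon+o(\varepsilon).
\]
The coefficient exceeds $1$ because $2ay_0>\beta-s_0$. Hence
$\dT(H^{(2)},H^\star)>\dT(H^{(1)},H^\star)$ for small $\varepsilon$, which
contradicts~\eqref{eq:wp}.

\emph{Failure of uniqueness.}
Now let $\gamma_0>\frac{\beta}{\beta-1}\Gamma(\beta)$, which is equivalent to
$2ax_0>\Gamma(\beta)$. Define $W_2$ by
\[
(x,y)W_2=(ax-by,\;ay-bx),\qquad b=a+s_0/x_0 .
\]
Then $(x_0,x_0)$ is fixed, and
\[
f(x_0+\varepsilon,x_0-\varepsilon)
=(x_0+\lambda\varepsilon,x_0-\lambda\varepsilon)+o(\varepsilon),
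\qquad \lambda=\frac{s_0+2ax_0}{\beta}>1 .
\]
The function $f_1$ increases in $x$ and decreases in $y$, and $f_2$ does the
opposite. For small $\varepsilon>0$, it follows that $f$ maps the nonempty
rectangle $[x_0+\varepsilon,\beta+1]\times[\beta-1,x_0-\varepsilon]$ into
itself. Brouwer's theorem gives a second fixed point there.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:async}}
\label{app:async}

\begin{proof}
Let $\mu$ be the contraction factor and $D$ the $\dT$-diameter of $\cK$. Put
\[
\cK_r=\{H\in\cK:\dT(H,H^\star)\le\mu^rD\}.
\]
Each $\cK_r$ is a product over nodes, and $\cT(\cK_r)\subseteq\cK_{r+1}$. From
time $t_0=s_{\mathrm{upd}}$ on, every node has updated, so the state lies in
$\cK_0$. Suppose that it lies in $\cK_r$ from time $t_r$ on. By the product
structure, every view used from time $t_r+\tau_{\max}$ on lies in $\cK_r$.
Each such update puts its node in the corresponding factor of $\cK_{r+1}$.
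Hence the state lies in $\cK_{r+1}$ from time
$t_{r+1}=t_r+\tau_{\max}+s_{\mathrm{upd}}$ on. Induction on $r$ gives
convergence.
\end{proof}

\subsection{Global Lipschitz continuity restricts adaptivity}
\label{app:rigid}

\begin{proposition}[Fixed propagation between nodes]
Suppose that $W_1$ is invertible, $W_2\ne0$, and $\cP$ is Lipschitz on the
whole positive cone. Then, for distinct nodes $u$ and $v$, the block
$[\cP_{\cF(H)}]_{uv}$ does not depend on $H$.
\end{proposition}

\begin{proof}
The matrix $A(H)=\cP_{\cF(H)}(I_n\otimes W_1)$ is continuous in $H$ and is
unchanged when any row of $H$ is multiplied by a positive scalar. Let $H$ and
$H'$ have the same $j$th row $h$. In both states, multiply all other rows by
$\varepsilon$, and let $\varepsilon\downarrow0$. The norm distance between the
resulting states tends to zero, so Lipschitz continuity gives
\[
\bigl(A(H)-A(H')\bigr)e_j\,(hW_2)=0,
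\]
where $e_j$ is the $j$th coordinate column vector. The $j$th columns of $A(H)$
and $A(H')$ thus agree when $hW_2\ne0$. Such $h$ are dense, so by continuity
the columns agree for every $h$.

Since $W_1$ is invertible, block column $v$ of $\cP_{\cF(H)}$ depends only on
$H_v$. This matrix is symmetric, so its $(u,v)$ block is both a function of
$H_v$ alone and a function of $H_u$ alone. These blocks of the state vary
independently, so the $(u,v)$ block is constant.
\end{proof}

\end{document}
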